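# Unstable Equilibria and the Likelihood of Partially Observed Interacting Particle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the asymptotic log-likelihood of $M$ trajectories, observed on $[0,t]$, from a system of $N$ weakly interacting gradient diffusions on the torus, with the other particles integrated out. The candidate parameter may lie on either side of a phase transition. When $M\ll N\lesssim Mt$, the limit is a minimum over all stationary states of the McKean–Vlasov equation, including the unstable ones. The cost of a state has three terms: its drift mismatch, the sum of its unstable eigenvalues, and its free energy. Given the data, the fitted model keeps the hidden particles near the cheapest states. When $M$ is proportional to $N$, we obtain a variational formula which connects the two objective functions currently used for online estimation. For the stochastic Kuramoto model the limit is explicit. In a long record, two particles distinguish a subcritical from a supercritical coupling with the same error exponent as any larger fixed number.

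## 1 Introduction

Since the work of McKean [17], the standard description of a large interacting particle system (IPS) has been the McKean–Vlasov SDE (MVSDE); see [25]. On bounded time intervals, any fixed number of particles behave like independent solutions of this equation. Over long times the two models can differ. On a compact state space the IPS has one invariant law, while the MVSDE may have many [4, 7].

Both models are used for statistical inference. The likelihood of the fully observed IPS is well understood [8, 12], and several methods now need only a few trajectories [11, 20, 21, 22, 23]. In particular, Sharrock, Kantas and Pavliotis [21] estimate the parameter online from three particles. They derive two asymptotic negative log-likelihoods, $\mathcal L$ for the fully observed IPS and $\mathcal J$ for the MVSDE, and point out that the two are different [21, Remark 11]. The first is minimised in [21], and the second in [22, 23].

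Neither function is derived from the law of the data that these algorithms receive, namely a few trajectories of a finite system. We therefore ask what the asymptotic log-likelihood of those trajectories is. We find that it can be $\mathcal L$, $\mathcal J$, or neither.

### 1.1 Contributions

**Theory.** Let $\mathcal L_t^{M,N}$ be the exact log-likelihood of the observed particles, and $\theta_0$ the true parameter. If $M=o(N)$ and $N=O(Mt)$, we prove that, in $\mathrm L^1$,

$$
\mathcal L_t^{M,N}(\theta_0)-\mathcal L_t^{M,N}(\theta)=\min_{\pi\in\mathcal S_\theta}\Big\{Mt\,\mathcal J(\theta,\pi)+t\,\Lambda_\theta(\pi)+N\,\mathcal F_\theta(\pi)\Big\}+o(Mt).\tag{1}
$$

Here $\mathcal S_\theta$ is the set of stationary states of the MVSDE, $\mathcal J(\theta,\pi)$ is the drift mismatch, $\Lambda_\theta(\pi)$ is the sum of the unstable eigenvalues at $\pi$, and $\mathcal F_\theta$ is the excess free energy. We also treat shorter records, and the case $M/N\to\rho>0$.

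**Methods.** We expand the Donsker–Varadhan functional of the IPS to second order as $N\to\infty$. The stationary states need not be isolated or non-degenerate. A time-dependent exponential weight, built from the free energy, then gives the likelihood at finite times.

**Applications.** We obtain optimal testing exponents and the conditional location of the hidden particles. We evaluate (1) for the Kuramoto model, where the minimum can be attained at an unstable state.

### 1.2 Related Work

**Likelihoods for IPSs and MVSDEs.** The closest results are the limits $\mathcal L$ and $\mathcal J$ of [21, Corollary 9, Proposition 10]. The analysis of $\mathcal J$ in [21, 22, 23] requires a unique stationary state at every parameter, and the finite-population objectives in those papers are contrast functions. For complete observation over a fixed time, see [8, 19]. Wang et al. [26] study the Fisher information in a few trajectories of a critical spin system, which concerns infinitesimal changes of the parameter. For hidden Markov models, the asymptotic log-likelihood is usually characterised through a subadditive limit or the invariant law of the filter [15, 24]. We know of no earlier evaluation of it for a general nonlinear IPS.

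**Long-time large deviations.** For small-noise diffusions in fixed dimension, the sum of unstable eigenvalues is known to be the cost of remaining at an equilibrium. See Kifer [13], the harmonic approximation of the Witten Laplacian [5], and the $\Gamma$-expansions in [10, 14]. Propositions 4(ii) and 5 are mean-field counterparts of these results. In our setting the noise is fixed and the dimension grows, so the relevant Hessian includes the entropy. Long-time large deviations for mean-field systems were obtained recently in [2, 3]. At the leading speed $Nt$ every stationary state has zero cost, and (1) depends on the next order.

**Sources of the techniques.** Proposition 4(i) is a Hartree bound of standard type. The trial states in Proposition 5 follow the idea of Bogoliubov theory [16, 18]. We also use IMS localisation [5], the exponential weights of Agmon and Davies [6], and the perturbed test functions of averaging theory.

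### 1.3 Paper Organisation

Section 2 describes the model and its likelihood. Section 3 states the results, Section 4 applies them to the Kuramoto model, and Section 5 concludes. The general proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb T$ be a flat $d$-dimensional torus, with Lebesgue measure normalised to have mass one. The space $\mathcal P$ of probability measures on $\mathbb T$ is compact under the Wasserstein distance $\mathsf W_1$. We identify measures with their densities, and write $\mathrm{KL}$ for relative entropy. Constants $C$ never depend on $M$, $N$ or $t$.

For $z\in\mathbb T^n$, we write $\nu=\frac1n\sum_i\delta_{z^i}$, and regard functions of $\nu$ as functions of $z$. We call a continuous $G:\mathcal P\to\mathbb R$ *smooth* if $z\mapsto G(\nu)$ is $C^\infty$ for each $n$, and $DG(\nu,x):=\nabla_x\frac{\delta G}{\delta\nu}(\nu,x)$ exists and is jointly continuous. In this case,

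$$
\nabla_{z^i}G=\frac1nDG(\nu,z^i),\qquad |\nabla_zG|^2=\frac1n\int|DG(\nu,\cdot)|^2\,\mathrm d\nu .\tag{2}
$$

Any $\mathsf W_1$-Lipschitz function satisfies $|\nabla_zG|^2\le C/n$ almost everywhere.

### 2.2 The Model

We consider the IPS of [21] on $\mathbb T$, with unit noise:

$$
\mathrm dx_s^i=B_\theta(x_s^i,\mu_s^N)\,\mathrm ds+\mathrm dw_s^i,\qquad B_\theta(x,\mu)=-\nabla V_\theta(x)-\nabla W_\theta*\mu(x).\tag{3}
$$

Here $\mu_s^N$ is the empirical measure of the $N$ particles, and the $w^i$ are independent Brownian motions. Set

$$
\mathcal U(\mu)=\int V_\theta\,\mathrm d\mu+\frac12\int W_\theta*\mu\,\mathrm d\mu,\qquad U_N=N\,\mathcal U(\mu^N).
$$

The drift in (3) is $-\nabla U_N$. The invariant density is $\Omega_N^2$, where $\Omega_N=e^{-U_N}/\|e^{-U_N}\|_{\mathrm L^2}$. For every parameter, the system starts from this law.

We observe $y=(x^1,\dots,x^M)$, with empirical measure $\alpha_s$. The other $n=N-M$ particles are denoted by $z$, with empirical measure $\nu_s$.

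### 2.3 The Mean-Field Model

The free energy is

$$
\mathcal F_\theta(\mu)=\int\mu\log\mu+2\,\mathcal U(\mu)-\text{const},
$$

with the constant chosen so that its minimum is zero. Its set of minimisers $\mathcal M_\theta$ is non-empty, and is contained in the set of stationary states of the MVSDE,

$$
\mathcal S_\theta=\big\{\pi\in\mathcal P:\ \pi\propto e^{-2V_\theta-2W_\theta*\pi}\big\}.
$$

Equivalently, $\pi\in\mathcal S_\theta$ if $\frac12\nabla\log\pi=B_\theta(\cdot,\pi)$. We measure the failure of this identity by

$$
\mathcal D_\theta(\nu\,|\,\mu)=\frac12\int\Big|\frac12\nabla\log\nu-B_\theta(\cdot,\mu)\Big|^2\mathrm d\nu,\qquad \mathcal D_\theta(\nu)=\mathcal D_\theta(\nu\,|\,\nu).
$$

Both quantities are $+\infty$ unless $\sqrt\nu\in H^1(\mathbb T)$.

Fix $\pi\in\mathcal S_\theta$. On the space $\mathrm L^2_0(\pi)$ of centred functions, define

$$
Au=-\tfrac12\Delta u-B_\theta(\cdot,\pi)\cdot\nabla u,\qquad Ku=2W_\theta*(u\pi)-\int 2W_\theta*(u\pi)\,\mathrm d\pi .
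$$

Writing $\mu=(1+u)\pi$, the linearised McKean–Vlasov equation is $\partial_su=-A(I+K)u$. The operator $A(I+K)$ has the same eigenvalues as

$$
S=A^{1/2}(I+K)A^{1/2}.
$$

Since $K$ has a smooth symmetric kernel, $S$ is self-adjoint and bounded below, with compact resolvent and smooth eigenfunctions. We define

$$
\Lambda_\theta(\pi)=\sum_{\lambda_j(S)<0}|\lambda_j(S)|.
$$

Thus $\Lambda_\theta(\pi)$ is the sum of the growth rates of the finitely many unstable modes. The second variation of $\mathcal F_\theta$ at $\pi$ is $I+K$, so $\Lambda_\theta=0$ on $\mathcal M_\theta$.

### 2.4 Model Assumptions

The following two assumptions are in force throughout.

**Assumption 1.** For each $\theta$, the potentials $V_\theta$ and $W_\theta$ belong to $C^\infty(\mathbb T)$, and $W_\theta$ is even.

**Assumption 2.** The free energy $\mathcal F_{\theta_0}$ has a unique minimiser $\pi_0$.

**Remark 3.** We assume no convexity or smallness. At a candidate parameter $\theta$, the set $\mathcal S_\theta$ is unrestricted. The true parameter may have stationary states other than $\pi_0$.

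### 2.5 The Likelihood Function

Let $\mathbb W$ denote Wiener measure on $[0,t]$, started from the uniform law. By Girsanov's theorem, and Itô's formula for $U_N$, the whole path has density

$$
p_t^N(x)=\Omega_N(x_0)\,\Omega_N(x_t)\exp\Big(-\int_0^tQ_N(x_s)\,\mathrm ds\Big),\qquad Q_N=\tfrac12|\nabla U_N|^2-\tfrac12\Delta U_N,\tag{4}
$$

with respect to $\mathbb W$. The log-likelihood of the observations, and the normalised log-likelihood ratio, are

$$
\mathcal L_t^{M,N}(\theta)=\log\int p_t^N(y,z)\,\mathbb W(\mathrm dz),\qquad
\mathcal R_t^{M,N}(\theta)=\frac{\mathcal L_t^{M,N}(\theta_0)-\mathcal L_t^{M,N}(\theta)}{Mt}.
$$

Finally, define the drift mismatch

$$
\mathcal J(\theta,\mu)=\frac12\int\big|B_\theta(x,\mu)-B_{\theta_0}(x,\pi_0)\big|^2\,\pi_0(\mathrm dx).
$$

The two objectives of [21] are $\mathcal L(\theta)=\mathcal J(\theta,\pi_0)$ and, when $\mathcal S_\theta=\{\pi_\theta\}$, $\mathcal J(\theta)=\mathcal J(\theta,\pi_\theta)$.

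## 3 Theoretical Results

We fix $\theta$, and omit it from the notation where possible.

### 3.1 Preliminary Results

By (4), the hidden particles are described by the operator $H_n=-\frac12\Delta+Q_n$ on $\mathrm L^2(\mathbb T^n)$. Its quadratic form,

$$
\langle\psi,H_n\psi\rangle=\frac12\int|\nabla\psi+\psi\nabla U_n|^2,\tag{5}
$$

is the Donsker–Varadhan functional of the $n$-particle system at the density $\psi^2$. Operator inequalities below are in the sense of quadratic forms.

**Proposition 4.** *Let $\Phi:\mathcal P\to\mathbb R$ be continuous.*

*(i) As $n\to\infty$, $H_n+n\Phi\ge n\min_{\mathcal P}(\mathcal D+\Phi)-o(n)$.*

*(ii) Let $R:\mathcal P\to\mathbb R$ be continuous, with $R=0$ on a neighbourhood of $\mathcal S$ and $R<\mathcal D$ outside $\mathcal S$. If $1\le M=o(n)$, then*

$$
H_n-nR+M\Phi\ \ge\ \min_{\mathcal S}(\Lambda+M\Phi)-o(M).
$$

*Proof.* See Appendix B.1. ∎

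The next result shows that the constant $\Lambda$ is sharp. It also gives the entropic cost of reaching a stationary state.

**Proposition 5.** *Let $\pi\in\mathcal S$ and $\varepsilon>0$. For large $n$, there are $\psi_n\in C^\infty(\mathbb T^n)$ with $\int\psi_n^2=1$ such that $\nu\to\pi$ in probability under $\psi_n^2$, and*

$$
\limsup_n\,\langle\psi_n,H_n\psi_n\rangle\le\Lambda(\pi)+\varepsilon,\qquad
\limsup_n\frac1n\mathrm{KL}(\psi_n^2\,|\,\Omega_n^2)\le\mathcal F(\pi).
$$

*Proof.* See Appendix B.2. ∎

We would like to use $\mathcal F$ in an exponential weight, but it is infinite on empirical measures. The following substitute suffices.

**Proposition 6.** *For each $\varepsilon\in(0,1)$, there is a smooth $G:\mathcal P\to\mathbb R$ such that:*

*(i) $0\le G\le\mathcal F+\varepsilon$ on $\mathcal P$, and $G\ge(1-\varepsilon)\mathcal F-\varepsilon$ on $\mathcal S$;*

*(ii) $DG=0$ on a neighbourhood of $\mathcal S$;*

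*(iii) $\frac18\int|DG(\nu,\cdot)|^2\,\mathrm d\nu\le(1-\varepsilon)\mathcal D(\nu)$ for all $\nu\in\mathcal P$.*

*Proof.* See Appendix B.3. ∎

### 3.2 Main Results

From now on $N\to\infty$, with $M=M_N\ge1$ and $t=t_N\to\infty$. Convergence of random variables is under the true law $\mathbb P_{\theta_0}$.

#### 3.2.1 Observing a Vanishing Fraction of the Particles

**Theorem 7.** *Suppose that Assumptions 1 and 2 hold, and that*

$$
M/N\to0,\qquad M\to m\in\mathbb N\cup\{\infty\},\qquad N/(Mt)\to\kappa\in[0,\infty].
$$

*(i) If $\kappa<\infty$, then, with the convention $1/\infty=0$,*

$$
\mathcal R_t^{M,N}(\theta)\xrightarrow{\ \mathrm L^1\ }\mathcal K_{m,\kappa}(\theta):=\min_{\pi\in\mathcal S_\theta}\Big\{\mathcal J(\theta,\pi)+\frac1m\Lambda_\theta(\pi)+\kappa\,\mathcal F_\theta(\pi)\Big\}.\tag{6}
$$

*(ii) If $\kappa=\infty$, and $\mathcal J(\theta,\cdot)$ takes a single value $\mathcal J(\theta)$ on $\mathcal M_\theta$, then $\mathcal R_t^{M,N}(\theta)\to\mathcal J(\theta)$ in $\mathrm L^1$.*

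*Proof.* See Appendix C.2. ∎

**Remark 8.** Formula (1) follows by passing to subsequences. Since $t_N$ may grow arbitrarily fast, the case $\kappa=0$ includes the limit $t\to\infty$ followed by $N\to\infty$.

If $\mathcal S_\theta$ is a single point, every limit in Theorem 7 equals $\mathcal J(\theta)$. The exact likelihood of three particles then leads to the objective of [22], and not in general to that of [21]. Otherwise, the mean-field value can fail once $t$ is of order $N/M$. Exponentially long observation times are not required.

The minimisers in (6) describe how the candidate model accounts for the data.

**Corollary 9.** *In the setting of Theorem 7(i), let $\mathcal A$ be the set of minimisers in (6). For every $\varepsilon>0$,*

$$
\mathbb P_\theta\Big(\frac1t\int_0^t\mathsf W_1(\nu_s,\mathcal A)\,\mathrm ds>\varepsilon\ \Big|\ (y_s)_{s\le t}\Big)\longrightarrow0\quad\text{in }\mathbb P_{\theta_0}\text{-probability}.
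$$

*Proof.* See Appendix C.2. ∎

**Corollary 10.** *In the setting of Theorem 7(i), consider tests of $\theta_0$ against $\theta$ based on $(y_s)_{s\le t}$, at a fixed level in $(0,1)$. The smallest type II error probability is*

$$
\exp\big\{-Mt\,(\mathcal K_{m,\kappa}(\theta)+o(1))\big\}.
$$

*Moreover, $\mathcal K_{m,\kappa}(\theta)=0$ if and only if $\pi_0\in\mathcal S_\theta$, $\Lambda_\theta(\pi_0)/m=0$ and $\kappa\mathcal F_\theta(\pi_0)=0$.*

*Proof.* See Appendix C.2. ∎

By comparison, $\mathcal L(\theta)=0$ whenever $\pi_0\in\mathcal S_\theta$, whether or not $\pi_0$ is stable under $\theta$.

#### 3.2.2 Observing a Positive Fraction of the Particles

For $\rho\in(0,1)$, write $\nu^\rho=\rho\pi_0+(1-\rho)\nu$, and define

$$
\mathcal L_\rho(\theta)=\min_{\nu\in\mathcal P}\Big\{\mathcal J(\theta,\nu^\rho)+\frac{1-\rho}{\rho}\,\mathcal D_\theta(\nu\,|\,\nu^\rho)\Big\}.\tag{7}
$$

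Set also $\mathcal L_1=\mathcal L$.

**Theorem 11.** *Suppose that Assumptions 1 and 2 hold, and that $M/N\to\rho\in(0,1]$. Then $\mathcal R_t^{M,N}(\theta)\to\mathcal L_\rho(\theta)$ in $\mathrm L^1$. Furthermore,*

$$
\lim_{\rho\uparrow1}\mathcal L_\rho(\theta)=\mathcal L(\theta),\qquad \lim_{\rho\downarrow0}\mathcal L_\rho(\theta)=\min_{\pi\in\mathcal S_\theta}\mathcal J(\theta,\pi).
$$

*Proof.* See Appendix C.3. ∎

When the stationary state is unique, $\mathcal J$ and $\mathcal L$ are therefore the two endpoints of one family of exact asymptotic negative log-likelihoods.

## 4 Example: Stochastic Kuramoto Model

We take the unit circle, with $V_\theta=0$ and $W_\theta=-\theta\cos$, as in [21, Section 5.4]. Let $0\le\theta_0\le1<\theta$.

We first recall the stationary states; see also [1]. Apart from the uniform law, they are the rotations of $\pi_a\propto e^{2a\cos x}$, where $a>0$ solves

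$$
\theta-1=\frac{aI_0(2a)}{I_1(2a)}-1=\frac{aI_2(2a)}{I_1(2a)}=\sum_{k\ge1}\frac{4a^2}{4a^2+j_k^2}.\tag{8}
$$

Here the $I_l$ are modified Bessel functions, and the $j_k$ are the positive zeros of $J_1$, with $\sum_kj_k^{-2}=1/8$ [27, Chapter XV]. The last sum increases from $0$ to $\infty$. Hence (8) has exactly one solution for couplings above $1$, and none otherwise. In particular, Assumption 2 holds with $\pi_0$ uniform.

**Corollary 12.** *Let $M$ be fixed, and suppose that $t/N\to c\in[0,\infty]$. Then, with $1/0=\infty$,*

$$
\frac1t\big[\mathcal L_t^{M,N}(\theta_0)-\mathcal L_t^{M,N}(\theta)\big]\xrightarrow{\ \mathrm L^1\ }\min\Big\{\frac{Ma^2}{4},\ \ \theta-1+\frac1c\Big(\log I_0(2a)-\frac{a^2}{\theta}\Big)\Big\}.
$$

*If $c=\infty$ and $M\ge2$, the limit is $\theta-1$. If $c=\infty$ and $M=1$, there is $\theta_*>1$ such that the limit is $a^2/4$ for $\theta\le\theta_*$, and $\theta-1$ for $\theta\ge\theta_*$.*

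*Proof.* At the uniform law, $S$ has the eigenvalue $(1-\theta)/2$ on $\cos x$ and $\sin x$, and is positive on the other Fourier modes. Thus $\Lambda_\theta(\pi_0)=\theta-1$, while $\mathcal J(\theta,\pi_0)=0$.

The uniform law is therefore not a minimiser of $\mathcal F_\theta$, so $\mathcal M_\theta$ consists of the rotations of $\pi_a$. Since $B_\theta(x,\pi_a)=-a\sin x$, each of them has drift mismatch $a^2/4$. Using $\int\cos x\,\mathrm d\pi_a=a/\theta$, we find $\mathcal F_\theta(\pi_0)=\log I_0(2a)-a^2/\theta$.

Theorem 7 now gives the limit. By (8), the ratio $(\theta-1)/a^2$ decreases strictly from $1/2$ to $0$, which proves the last two claims. ∎

For $M\ge2$ and $t\gg N$, the three candidate values of the total rate are all different:

| Particle objective $M\mathcal L(\theta)$ | Mean-field objective $M\mathcal J(\theta)$ | Exact likelihood |
|---|---|---|
| $0$ | $Ma^2/4$ | $\theta-1$ |

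By Corollary 9, the supercritical model explains the data by keeping its hidden particles unsynchronised, although that state is unstable.

There is an independent check on the value $\theta-1$. If $\theta_0=0$, the particles are independent and uniform. Girsanov's theorem then gives the relative entropy rate of all $N$ trajectories as

$$
\frac{\theta^2}{2}\,\mathbb E\sum_i\Big(\frac1N\sum_j\sin(x^i-x^j)\Big)^2=\frac{\theta^2}{4}\Big(1-\frac1N\Big).
$$

Discarding data cannot increase relative entropy, and indeed $\theta-1\le\theta^2/4$. Equality holds at $\theta=2$. For this pair of hypotheses, two particles asymptotically achieve the relative entropy rate of the entire system.

## 5 Conclusion

We have computed the exact asymptotic log-likelihood of a subset of the particles in a mean-field gradient system. The result relates the two objectives of [21], and shows that beyond a phase transition the likelihood depends on unstable stationary states.

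Our results are pointwise in $\theta$. They use a compact state space, a gradient drift, and a unique free energy minimiser at $\theta_0$. We have not treated unbounded potentials on $\mathbb R^d$. For non-gradient systems, [13] suggests that the minimum over stationary states should become a variational problem over invariant measures of the McKean–Vlasov flow. We leave this open.

## A Existing Results

We use the following standard facts.

**(F1) Gibbs measures.** By Sanov's theorem and Varadhan's lemma [9], for every continuous $G$,

$$
\frac1n\log\int e^{-2U_n}\to-\min_\mu\Big\{\int\mu\log\mu+2\,\mathcal U(\mu)\Big\},\qquad
\frac1n\log\int e^{nG}\Omega_n^2\to\max_{\mathcal P}(G-\mathcal F).
$$

In particular, $\mathsf W_1(\nu,\mathcal M)\to0$ in probability under $\Omega_n^2$.

**(F2) Stationary states.** By the equation defining $\mathcal S$, its densities are uniformly bounded below, and uniformly bounded in every $C^k$. Hence $\mathcal S$ is compact in the uniform norm, and $\mathcal F$ is continuous on $\mathcal S$.

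**(F3) Dual formula for the Fisher information.** For a smooth vector field $e$ on $\mathbb T$, let

$$
g_e(\nu)=-\int\Big[e\cdot B(\cdot,\nu)+\frac12\operatorname{div}e\Big]\mathrm d\nu .
$$

Then $\mathcal D(\nu)=\sup_e\{g_e(\nu)-\frac12\int|e|^2\mathrm d\nu\}$. Thus $\mathcal D$ is lower semicontinuous. It vanishes exactly on $\mathcal S$, where $g_e=0$ for all $e$.

**(F4) IMS formula** [5]. If the $\chi_l$ are finitely many Lipschitz functions with $\sum_l\chi_l^2=1$, then, for $\psi\in H^1(\mathbb T^n)$,

$$
\langle\psi,H_n\psi\rangle=\sum_l\langle\chi_l\psi,H_n\chi_l\psi\rangle-\frac12\sum_l\int|\nabla\chi_l|^2\psi^2 .
$$

## B Proofs for Section 3.1

### B.1 The Lower Bound

We say that $H_n\ge c$ *on* $O\subset\mathcal P$ if $\langle\psi,H_n\psi\rangle\ge c\int\psi^2$ for every $\psi\in H^1$ that vanishes when $\nu\notin O$.

**Lemma 13.** *(i) If $c<\mathcal D(\bar\nu)$, there is a neighbourhood of $\bar\nu$ on which $H_n\ge cn$ for all $n$.*

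*(ii) If $\pi\in\mathcal S$ and $c<\Lambda(\pi)$, there is a neighbourhood of $\pi$ on which $H_n\ge c$ for all $n$.*

*(iii) The function $\Lambda$ is lower semicontinuous on $\mathcal S$.*

*Proof.* Let $X$ be a smooth vector field on $\mathbb T^n$. In (5), use $\frac12|v|^2\ge v\cdot X\psi-\frac12|X|^2\psi^2$ with $v=\nabla\psi+\psi\nabla U_n$, and integrate by parts. This gives

$$
H_n\ge X\cdot\nabla U_n-\tfrac12\operatorname{div}X-\tfrac12|X|^2.\tag{9}
$$

For $X^i=e(z^i)$, the right-hand side is $n[g_e(\nu)-\frac12\int|e|^2\mathrm d\nu]$. The bracket is continuous in $\nu$, so (F3) gives (i).

Next, take smooth fields $e_1,\dots,e_k$, and set

$$
g=(g_{e_a})_{a\le k},\qquad \Gamma_{ab}(\nu)=\int e_a\cdot e_b\,\mathrm d\nu,\qquad \dot g_e(\nu)=\int e\cdot Dg_e(\nu,\cdot)\,\mathrm d\nu .
$$

Choose $X^i=2\sum_ag_{e_a}(\nu)e_a(z^i)$. By (2), we have

$$
X\cdot\nabla U_n-\tfrac12\operatorname{div}X=2n|g|^2-\sum_a\dot g_{e_a},\qquad \tfrac12|X|^2=2n\,g^\top\Gamma g .
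$$

Hence (9) becomes

$$
H_n\ge2n\,g^\top(I-\Gamma)g-\sum_a\dot g_{e_a}.\tag{10}
$$

We now evaluate the last term at $\pi\in\mathcal S$, for $e=\nabla\phi$ with $\phi$ centred under $\pi$. Recall that $\int\nabla\phi\cdot\nabla\phi'\,\mathrm d\pi=2\langle A\phi,\phi'\rangle_\pi$. Therefore

$$
\frac{\delta g_e}{\delta\nu}(\pi,x)=A\phi(x)+\int\nabla\phi(x')\cdot\nabla W(x'-x)\,\pi(\mathrm dx')=(I+K)A\phi(x)+\text{const}.
$$

For $e_a=\nabla\phi_a$ and $\zeta_a=(2A)^{1/2}\phi_a$, it follows that

$$
\Gamma_{ab}(\pi)=\langle\zeta_a,\zeta_b\rangle_\pi,\qquad \dot g_{e_a}(\pi)=2\langle A\phi_a,(I+K)A\phi_a\rangle_\pi=\langle\zeta_a,S\zeta_a\rangle_\pi .\tag{11}
$$

Take the $\zeta_a$ to be an orthonormal eigenbasis of the negative spectral subspace of $S$, multiplied by $\sqrt{1-\delta}$. Then $\Gamma(\pi)=(1-\delta)I$ and $-\sum_a\dot g_{e_a}(\pi)=(1-\delta)\Lambda(\pi)$. For small $\delta$, continuity gives a neighbourhood $O$ of $\pi$ on which $\Gamma\le I$ and $-\sum_a\dot g_{e_a}\ge c$. Now (10) proves (ii).

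Finally, let $\pi'\in O\cap\mathcal S$, and apply (11) at $\pi'$ to the same fields $e_a$. The resulting vectors $\zeta_a'$ have Gram matrix at most $I$, so $\sum_a\zeta'_a\otimes\zeta'_a\le I$. Writing $S'$ for the operator at $\pi'$, we obtain

$$
c\le-\sum_a\langle\zeta_a',S'\zeta_a'\rangle_{\pi'}\le\Lambda(\pi').
$$

This proves (iii). ∎

*Proof of Proposition 4.* We start with (ii), and fix $\varepsilon>0$. By Lemma 13(ii), each $\pi\in\mathcal S$ has a neighbourhood on which $R=0$ and

$$
H_n+M\Phi\ge\Lambda(\pi)+M\Phi(\pi)-\varepsilon(1+M).
$$

By Lemma 13(i), each $\bar\nu\notin\mathcal S$ has a neighbourhood on which $H_n-nR+M\Phi\ge c'n-CM$, for some $c'>0$. Since $M=o(n)$, this exceeds $\min_{\mathcal S}(\Lambda+M\Phi)$ for large $n$.

Take a finite subcover of $\mathcal P$, and subordinate $\mathsf W_1$-Lipschitz functions $\chi_l$ with $\sum_l\chi_l^2=1$. These do not depend on $n$, and satisfy $|\nabla_z\chi_l|^2\le C/n$. By (F4), for large $n$,

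$$
H_n-nR+M\Phi\ge\min_{\mathcal S}(\Lambda+M\Phi)-2\varepsilon M-C/n .
$$

This proves (ii). For (i), Lemma 13(i) gives a neighbourhood of each point on which $H_n+n\Phi\ge n[\min(\mathcal D+\Phi)-\varepsilon]$. The same localisation applies. ∎

### B.2 Trial States

*Proof of Proposition 5.* Let $(\phi_a)_{a\ge1}$ be an orthonormal eigenbasis of $A$ in $\mathrm L_0^2(\pi)$. Let $P$ be the projection onto the span of $\phi_1,\dots,\phi_k$, which we identify with $\mathbb R^k$. Write $\gamma$ for the standard Gaussian law on $\mathbb R^k$.

*Step 1: Reduction to a Gaussian problem.* Set

$$
\xi^n=\Big(\sqrt n\int\phi_a\,\mathrm d\nu\Big)_{a\le k},\qquad Y_n=\sqrt n\,\nabla W*(\nu-\pi).
$$

For $h\in C_c^\infty(\mathbb R^k)$ with $\int h^2\mathrm d\gamma=1$, let

$$
\psi_n=c_n\,h(\xi^n)\sqrt{\pi^{\otimes n}},
$$

where $c_n$ normalises $\psi_n$. The central limit theorem gives $c_n\to1$. Thus $\psi_n^2\le C\pi^{\otimes n}$, and so $\nu\to\pi$ in probability under $\psi_n^2$. By (F1),

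$$
\mathrm{KL}(\psi_n^2\,|\,\Omega_n^2)\le\log C+n\int\Big[\int\log\pi\,\mathrm d\nu+2\,\mathcal U(\nu)\Big]\psi_n^2+\log\int e^{-2U_n}=n\mathcal F(\pi)+o(n).
$$

Since $\frac12\nabla\log\pi-B(\cdot,\nu)=Y_n/\sqrt n$, formula (5) gives

$$
\langle\psi_n,H_n\psi_n\rangle=\frac{c_n^2}{2}\,\mathbb E_{\pi^{\otimes n}}\int\Big|\sum_{a\le k}\partial_ah(\xi^n)\nabla\phi_a+h(\xi^n)Y_n\Big|^2\mathrm d\nu .\tag{12}
$$

Fix $l>d/2$. Under $\pi^{\otimes n}$, the pair $(\xi^n,Y_n)$ is a normalised sum of bounded, centred, i.i.d. elements of the Hilbert space $\mathbb R^k\times H^l(\mathbb T;\mathbb R^d)$. Its fourth moments are therefore bounded, and it converges in law to $(\xi,\frac12\nabla K\eta)$. Here $\eta=(\eta_a)_{a\ge1}$ is a standard Gaussian sequence, $\xi=(\eta_1,\dots,\eta_k)$, and $K\eta=\sum_a\eta_aK\phi_a$.

The inner integral in (12) is continuous in $(\xi^n,Y_n,\nu)$, and is at most $C(1+\|Y_n\|^2_{H^l})$. Hence (12) converges to

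$$
\mathcal E(h)=\mathbb E\,\Big\|A^{1/2}\Big(\nabla h(\xi)+\frac12h(\xi)K\eta\Big)\Big\|_\pi^2 .
$$

It remains to find $k$ and $h$ with $\mathcal E(h)<\Lambda(\pi)+\varepsilon$. By a smooth cutoff and dominated convergence, we may take $h>0$ with $h^2\gamma=\mathcal N(0,\Sigma)$, for any positive definite $\Sigma$.

*Step 2: Choice of the covariance.* Let $\delta\in(0,1)$. On the range of $P$, define

$$
S_k=PSP,\qquad T=\max(|S_k|,\delta),\qquad \Sigma=A^{1/2}T^{-1}A^{1/2},
$$

where $T$ is given by functional calculus. Put $\beta=\|A^{1/2}KA^{1/2}\|$. Then $A\le S_k+\beta\le(1+\beta/\delta)T$ on this range. Hence $\Sigma\le(1+\beta/\delta)I$, uniformly in $k$.

Let $\mathbb E'$ denote expectation when $\xi\sim\mathcal N(0,\Sigma)$, with the remaining $\eta_a$ still independent and standard. Since $\nabla\log h=\frac12(I-\Sigma^{-1})\xi$, we have

$$
\mathcal E(h)=\frac14\,\mathbb E'\big\|(S_k-T)A^{-1/2}\xi+A^{1/2}(K-PKP)\eta\big\|_\pi^2 .
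$$

The vector $A^{-1/2}\xi$ has covariance $T^{-1}$. Minkowski's inequality therefore gives

$$
\sqrt{\mathcal E(h)}\le\Big(\frac14\operatorname{tr}\big[(S_k-T)^2T^{-1}\big]\Big)^{1/2}+\frac12\sqrt{1+\beta/\delta}\ \big\|A^{1/2}(K-PKP)\big\|_{\mathrm{HS}}.
$$

The last term tends to zero as $k\to\infty$, because $A^{1/2}K$ is Hilbert–Schmidt and $P$ commutes with $A$.

In the quantity $\frac14\operatorname{tr}[\cdots]$, an eigenvalue $\lambda$ of $S_k$ contributes $0$ if $\lambda\ge\delta$, exactly $|\lambda|$ if $\lambda\le-\delta$, and at most $\delta$ otherwise. By the min–max principle, this quantity is at most

$$
\Lambda(\pi)+\delta\,\#\{j:\lambda_j(S)<1\}.
$$

Choose first $\delta$ small and then $k$ large. ∎

### B.3 The Regularised Free Energy

Let $p_\delta$ be the heat kernel on $\mathbb T$. Write $\nu_\delta=\nu*p_\delta$ and $\mathcal F^\delta(\nu)=\mathcal F(\nu_\delta)$.

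**Lemma 14.** *The function $\mathcal F^\delta$ is smooth, and converges to $\mathcal F$ uniformly on $\mathcal S$ as $\delta\to0$. With $C$ independent of $\delta$ and $\nu$,*

$$
\mathcal F^\delta\le\mathcal F+C\sqrt\delta,\qquad
\frac18\int|D\mathcal F^\delta(\nu,\cdot)|^2\mathrm d\nu\le\mathcal D(\nu_\delta),\qquad
\sqrt{\mathcal D(\nu_\delta)}\le\sqrt{\mathcal D(\nu)}+C\sqrt\delta .
$$

*Proof.* Smoothness holds because $p_\delta$ is smooth and positive. Uniform convergence on $\mathcal S$ follows from (F2).

Convolution decreases $\int\nu\log\nu$, and $\mathcal U$ is $\mathsf W_1$-Lipschitz. This gives the first inequality. The second is Jensen's inequality applied to

$$
D\mathcal F^\delta(\nu,\cdot)=p_\delta*\big(\nabla\log\nu_\delta-2B(\cdot,\nu_\delta)\big).
$$

For the third, assume $\mathcal D(\nu)<\infty$. Let $X\sim\nu$ and $X'=X+w_\delta$, with $w$ an independent Brownian motion. Then

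$$
\nabla\log\nu_\delta(X')=\mathbb E[\nabla\log\nu(X)\,|\,X'],\qquad
\big\|B(X,\nu)-B(X',\nu_\delta)\big\|_{\mathrm L^2}\le C\sqrt\delta .
$$

The claim follows because conditional expectation is a contraction in $\mathrm L^2$. ∎

**Lemma 15.** *The compact set $\mathcal F(\mathcal S)$ has Lebesgue measure zero. If $E\subset\mathbb R$ is closed and disjoint from $\mathcal F(\mathcal S)$, then $\inf\{\mathcal D(\mu):\mathcal F(\mu)\in E\}>0$.*

*Proof.* We use a Lyapunov–Schmidt reduction. Fix $\pi\in\mathcal S$, and let $\mathbb X=\{u\in C(\mathbb T):\int u\,\mathrm d\pi=0\}$. On the ball $\|u\|_\infty<\frac12$ in $\mathbb X$, the map $u\mapsto\mathcal F((1+u)\pi)$ is $C^\infty$. Its derivative is $\langle\Theta(u),\cdot\rangle_\pi$, where

$$
\Theta(u)=\log(1+u)-\int\log(1+u)\,\mathrm d\pi+Ku\in\mathbb X .
$$

The zeros of $\Theta$ correspond exactly to the stationary states in this ball.

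Since $K$ is compact on $\mathbb X$, the operator $\Theta'(0)=I+K$ is Fredholm. Let $\Pi$ be a bounded projection onto its range. By the implicit function theorem, $\{\Pi\Theta=0\}$ is a finite-dimensional $C^\infty$ manifold near $0$. It contains all nearby stationary states, and they are critical points of the restriction of $\mathcal F$ to it. By Sard's theorem, their free energies form a null set. By (F2), finitely many such neighbourhoods cover $\mathcal S$.

For the second claim, suppose that $\mathcal D(\mu_j)\to0$ with $\mathcal F(\mu_j)\in E$. Then $\sqrt{\mu_j}$ is bounded in $H^1$. By Rellich's theorem, a subsequence of $\mu_j$ converges in $\mathrm L^p$, for some $p>1$, to a density $\pi$. Hence $\mathcal F(\pi)\in E$. But $\mathcal D(\pi)=0$ by (F3), so $\pi\in\mathcal S$, a contradiction. ∎

*Proof of Proposition 6.* By Lemma 15, there is a smooth $\vartheta:\mathbb R\to[0,1]$ which vanishes near $\mathcal F(\mathcal S)$ and satisfies $\int_{\mathbb R}(1-\vartheta)\le\varepsilon/2$. Define

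$$
G(\nu)=(1-\varepsilon)\int_0^{\mathcal F^\delta(\nu)}\vartheta(v)\,\mathrm dv .
$$

Then $G\ge0$ and $(1-\varepsilon)\mathcal F^\delta-\varepsilon/2\le G\le\mathcal F^\delta$. For small $\delta$, Lemma 14 gives (i). It also shows that $\mathcal F^\delta(\mathcal S)$ is disjoint from $\operatorname{supp}\vartheta$, which gives (ii) by continuity of $\mathcal F^\delta$.

For (iii), we need only consider $\nu$ with $\mathcal F(\nu_\delta)\in\operatorname{supp}\vartheta$. Lemma 15 then gives $\mathcal D(\nu_\delta)\ge c>0$, with $c$ independent of $\delta$. For small $\delta$, the last inequality in Lemma 14 thus implies $\mathcal D(\nu)\ge(1-\varepsilon)\mathcal D(\nu_\delta)$. Consequently,

$$
\frac18\int|DG|^2\mathrm d\nu\le(1-\varepsilon)^2\mathcal D(\nu_\delta)\le(1-\varepsilon)\mathcal D(\nu).\qquad∎
$$

## C Proofs for Section 3.2

We write $o_1(1)$ for random variables which tend to zero in $\mathrm L^1(\mathbb P_{\theta_0})$.

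### C.1 Auxiliary Lemmas

For a Hölder continuous function $(s,z)\mapsto F_s(z)$, set

$$
Z(F)=\int p_t^n(z)\exp\Big(-\int_0^tF_s(z_s)\,\mathrm ds\Big)\mathbb W(\mathrm dz).
$$

**Lemma 16.** *(i) For every smooth $\psi$ with $\int\psi^2=1$,*

$$
-\log Z(F)\le\mathrm{KL}(\psi^2\,|\,\Omega_n^2)+\int_0^t\langle\psi,(H_n+F_s)\psi\rangle\,\mathrm ds .
$$

*(ii) Let $\varphi\in C^{1,2}([0,t]\times\mathbb T^n)$. Suppose that $H_n+F_s-\partial_s\varphi_s-\frac12|\nabla\varphi_s|^2\ge\lambda_s$ for an integrable function $s\mapsto\lambda_s$. Then*

$$
-\log Z(F)\ge\int_0^t\lambda_s\,\mathrm ds-\log\|\Omega_ne^{\varphi_0}\|_{\mathrm L^2}-\log\|\Omega_ne^{-\varphi_t}\|_{\mathrm L^2}.
$$

*Proof.* By (4) and the Feynman–Kac formula, $Z(F)=\langle\Omega_n,u_t\rangle$. Here $u$ is the positive classical solution of $\partial_su=-(H_n+F_s)u$ with $u_0=\Omega_n$.

For (i), Jensen's inequality gives

$$
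\log Z(F)\ge-\mathrm{KL}(\psi^2\,|\,\Omega_n^2)+\int\psi^2\log(u_t/u_0).
$$

Integration by parts gives

$$
\int\psi^2\frac{\Delta u}{u}=\int|\psi\nabla\log u-\nabla\psi|^2-\int|\nabla\psi|^2 .
$$

Hence $\frac{\mathrm d}{\mathrm ds}\int\psi^2\log u_s\ge-\langle\psi,(H_n+F_s)\psi\rangle$, and (i) follows.

For (ii), let $v_s=e^{\varphi_s}u_s$. Since $\nabla(e^\varphi v)\cdot\nabla(e^{-\varphi}v)=|\nabla v|^2-|\nabla\varphi|^2v^2$, we have

$$
\frac12\frac{\mathrm d}{\mathrm ds}\|v_s\|^2=-\Big\langle v_s,\Big(H_n+F_s-\partial_s\varphi_s-\frac12|\nabla\varphi_s|^2\Big)v_s\Big\rangle\le-\lambda_s\|v_s\|^2 .
$$

Apply Grönwall's inequality, and then the Cauchy–Schwarz inequality to $Z(F)=\langle\Omega_ne^{-\varphi_t},v_t\rangle$. ∎

The next lemma contains all that we need about the data. The true system is defined for all times, and we write $\alpha_s^\tau=\frac1\tau\int_s^{s+\tau}\alpha_{s'}\,\mathrm ds'$.

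**Lemma 17.** *If $N,\tau\to\infty$, then $\sup_s\mathbb E\,\mathsf W_1(\alpha_s^\tau,\pi_0)\to0$. If $M\to\infty$, then $\sup_s\mathbb E\,\mathsf W_1(\alpha_s,\pi_0)\to0$.*

*Proof.* By stationarity, we may take $s=0$. By (F1) and Assumption 2, $\mathbb E\,\mathsf W_1(\mu_0^N,\pi_0)\to0$. Exchangeability then implies that the law of two particles converges to $\pi_0^{\otimes2}$ [25, Proposition 2.2]. Computing the second moment of $\int\phi\,\mathrm d(\alpha_0-\pi_0)$, for continuous $\phi$, proves the second claim.

For the first, let $\phi$ be smooth with $\int\phi\,\mathrm d\pi_0=0$. Let $\chi$ be a smooth solution of $\frac12\Delta\chi+B_{\theta_0}(\cdot,\pi_0)\cdot\nabla\chi=\phi$. Itô's formula for $\chi(x_s^i)$ gives, for $\tau\ge1$,

$$
\mathbb E\Big|\frac1\tau\int_0^\tau\phi(x_s^i)\,\mathrm ds\Big|\le C_\phi\big(\tau^{-1/2}+\mathbb E\,\mathsf W_1(\mu_0^N,\pi_0)\big).
$$

Average over $i\le M$. The claim follows because, for any given accuracy, finitely many such $\phi$ approximate all centred $1$-Lipschitz functions uniformly. ∎

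Finally, we compute the potential in (4). Let

$$
r(x,\mu)=\tfrac12|B(x,\mu)|^2+\tfrac12\operatorname{div}_xB(x,\mu),\qquad q(\mu)=\int r(x,\mu)\,\mu(\mathrm dx).
$$

Direct differentiation gives $Q_N=Nq(\mu^N)+\frac12\Delta W(0)$. Also $|U_N(y,z)-U_n(z)|\le CM$. Therefore

$$
Q_N(y,z)-Q_n(z)=Nq(\mu^N)-nq(\nu),\qquad |\log\Omega_N(y,z)-\log\Omega_n(z)|\le CM.\tag{13}
$$

Since $\frac12\nabla\log\pi_0=B_{\theta_0}(\cdot,\pi_0)$, integration by parts gives

$$
\int r(\cdot,\mu)\,\mathrm d\pi_0=\mathcal J(\theta,\mu)-c_0,\qquad
\mathcal D(\nu\,|\,\mu)=\frac12\int|\nabla\sqrt\nu|^2+\int r(\cdot,\mu)\,\mathrm d\nu.\tag{14}
$$

The constant $c_0=\frac12\int|B_{\theta_0}(\cdot,\pi_0)|^2\mathrm d\pi_0$ does not depend on $\theta$.

### C.2 Proofs for Section 3.2.1

For a Lipschitz function $\Phi:\mathcal P\to\mathbb R$, define

$$
\ell^\Phi=\log\int p_t^N(y,z)\exp\Big(-M\int_0^t\Phi(\nu_s)\,\mathrm ds\Big)\mathbb W(\mathrm dz),\qquad X^\Phi=c_0-\frac{\ell^\Phi}{Mt}.
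$$

Thus $\ell^0=\mathcal L_t^{M,N}(\theta)$. On $\mathcal S$, write $\mathcal C_\kappa=\mathcal J(\theta,\cdot)+\Lambda/m+\kappa\mathcal F$. This function is lower semicontinuous by Lemma 13(iii), so its minimum is attained.

**Lemma 18.** *In the setting of Theorem 7(i), $X^\Phi\to\min_{\mathcal S}(\mathcal C_\kappa+\Phi)$ in $\mathrm L^1$. In the setting of Theorem 7(ii), $X^0\to\mathcal J(\theta)$ in $\mathrm L^1$.*

*Proof. Step 1: The effect of the observed particles.* We have $\mu^N=\nu+\frac MN(\alpha-\nu)$. The function $q$ is a polynomial of degree at most three in the measure, with smooth kernels. Expanding it gives, uniformly in $(y,z)$,

$$
Nq(\mu^N)-nq(\nu)=Mf(\alpha,\nu)+O(M^2/N),
$$

where

$$
f(\alpha,\nu)=\int r(\cdot,\nu)\,\mathrm d\alpha+g_{\nabla W*(\alpha-\nu)}(\nu).
$$

The function $f$ is affine in $\alpha$, smooth in $\nu$, and Lipschitz in both variables. By (F3) and (14),

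$$
f(\pi_0,\pi)=\mathcal J(\theta,\pi)-c_0\qquad\text{for }\pi\in\mathcal S.\tag{15}
$$

Set $F_s=M[f(\alpha_s,\nu)+\Phi(\nu)]$. By (4) and (13), $\ell^\Phi=\log Z(F)+O(M+tM^2/N)$. The error is $o(Mt)$, uniformly in the data.

*Step 2: Upper bound.* Suppose that $\kappa<\infty$, and fix $\pi\in\mathcal S$ and $\varepsilon>0$. Apply Lemma 16(i) with the functions of Proposition 5. This gives

$$
X^\Phi\le c_0+\frac{n}{Mt}\big(\mathcal F(\pi)+o(1)\big)+\frac{\Lambda(\pi)+\varepsilon}{M}+f(\alpha_0^t,\pi)+\Phi(\pi)+o(1).
$$

By Lemma 17 and (15),

$$
X^\Phi\le\mathcal C_\kappa(\pi)+\Phi(\pi)+\varepsilon+o_1(1).\tag{16}
$$

If $\kappa=\infty$, take $\psi=\Omega_n$ instead. Then the entropy term vanishes and $H_n\psi=0$. By (F1), Lemma 17 and (15),

$$
X^0\le\mathcal J(\theta)+o_1(1).\tag{17}
$$

*Step 3: Lower bound.* Let $\kappa'=0$ if $\kappa=0$, and otherwise let $\kappa'\in(0,\kappa)$. Then $b:=\kappa'Mt\le n$ for large $N$. Fix $\varepsilon\in(0,1)$, and let $G$ be given by Proposition 6. Choose $\tau\to\infty$ so slowly that $\tau=o(t)$ and $\tau^2M=o(n)$. Define

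$$
\varphi_s=\Xi_s+b\Big(\frac12-\frac st\Big)G(\nu),\qquad
\Xi_s=-M\int_s^{s+\tau}\Big(1-\frac{s'-s}{\tau}\Big)f(\alpha_{s'},\nu)\,\mathrm ds' .
$$

The term $\Xi_s$ averages the observed path, and the other term introduces the free energy. Indeed, $\partial_s\Xi_s=M[f(\alpha_s,\nu)-f(\alpha_s^\tau,\nu)]$, so

$$
F_s-\partial_s\varphi_s=M\big[f(\alpha_s^\tau,\nu)+\Phi(\nu)+\kappa'G(\nu)\big].
$$

We have $|\Xi_s|\le CM\tau$ and $|\nabla\Xi_s|^2\le CM^2\tau^2/n=o(M)$. Using $b\le n$, (2) and Young's inequality, we obtain

$$
\frac12|\nabla\varphi_s|^2\le nR(\nu)+o(M),\qquad R(\nu):=\frac{1+\varepsilon}{8}\int|DG(\nu,\cdot)|^2\mathrm d\nu .
$$

By Proposition 6, $R$ vanishes near $\mathcal S$ and $R\le(1-\varepsilon^2)\mathcal D$. We apply Proposition 4(ii) to the function $f(\pi_0,\cdot)+\Phi+\kappa'G$. It shows that the hypothesis of Lemma 16(ii) holds with

$$
\frac{\lambda_s}{M}=\min_{\mathcal S}\Big\{f(\pi_0,\cdot)+\frac\Lambda M+\Phi+\kappa'G\Big\}-C\,\mathsf W_1(\alpha_s^\tau,\pi_0)-o(1),
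$$

where the $o(1)$ term is deterministic and independent of $s$.

Both $\varphi_0$ and $-\varphi_t$ equal $bG/2+O(M\tau)$. By Jensen's inequality, (F1), and the bound $G\le\mathcal F+\varepsilon$,

$$
\log\|\Omega_ne^{\varphi_0}\|+\log\|\Omega_ne^{-\varphi_t}\|\le CM\tau+\frac bn\log\int e^{nG}\Omega_n^2\le Mt\,(\kappa'\varepsilon+o(1)).
$$

For large $N$, we have $\Lambda/M\ge\Lambda/m$. Combining Lemmas 16(ii) and 17 with (15) and Proposition 6(i) gives

$$
X^\Phi\ge\min_{\mathcal S}(\mathcal C_{\kappa'}+\Phi)-\kappa'\varepsilon\big(2+\max_{\mathcal S}\mathcal F\big)-o_1(1).\tag{18}
$$

*Step 4: Conclusion.* If $\kappa<\infty$, choose $\pi$ optimally in (16). In (16) and (18), let $N\to\infty$, then $\varepsilon\to0$, and then $\kappa'\to\kappa$.

If $\kappa=\infty$, use (17) in place of (16). As $\kappa'\to\infty$, compactness of $\mathcal S$ and the identity $\Lambda=0$ on $\mathcal M$ give $\min_{\mathcal S}\mathcal C_{\kappa'}\to\min_{\mathcal M}\mathcal J(\theta,\cdot)=\mathcal J(\theta)$. ∎

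*Proof of Theorem 7.* Apply Lemma 18 with $\Phi=0$ at $\theta$ and at $\theta_0$, and subtract. At $\theta_0$, all three terms of the cost are non-negative and vanish at $\pi_0$. The limit at $\theta_0$ is therefore zero. ∎

*Proof of Corollary 9.* On the compact set $\{\pi\in\mathcal S:\mathsf W_1(\pi,\mathcal A)\ge\varepsilon/2\}$, the function $\mathcal C_\kappa$ exceeds $\min_{\mathcal S}\mathcal C_\kappa$ by a positive margin. Let

$$
\Phi=-\lambda\big(\mathsf W_1(\cdot,\mathcal A)-\varepsilon/2\big)_+ .
$$

For small $\lambda>0$, we then have $\min_{\mathcal S}(\mathcal C_\kappa+\Phi)=\min_{\mathcal S}\mathcal C_\kappa$. Lemma 18 gives $\ell^\Phi-\ell^0=Mt\,o_1(1)$. By Markov's inequality, the conditional probability in the statement is at most $\exp(\ell^\Phi-\ell^0-\lambda\varepsilon Mt/2)$, which tends to zero in probability. ∎

*Proof of Corollary 10.* The first claim follows by the usual argument for Stein's lemma. Write $\mathcal R$ and $\mathcal K$ for the two sides of (6). The test which accepts $\theta_0$ when $\mathcal R>\mathcal K-\varepsilon$ has vanishing type I error, and type II error at most $e^{-Mt(\mathcal K-\varepsilon)}$. Conversely, every acceptance region $E$ satisfies

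$$
\mathbb P_\theta(E)\ge e^{-Mt(\mathcal K+\varepsilon)}\,\mathbb P_{\theta_0}\big(E\cap\{\mathcal R<\mathcal K+\varepsilon\}\big).
$$

At a fixed level, the last probability is bounded away from zero for large $N$.

For the second claim, let $\pi\in\mathcal S_\theta$. Then $\mathcal J(\theta,\pi)=\frac18\int|\nabla\log(\pi/\pi_0)|^2\mathrm d\pi_0$, which vanishes exactly when $\pi=\pi_0$. ∎

### C.3 Proofs for Section 3.2.2

*Proof of Theorem 11.* Suppose first that $\rho=1$. Uniformly in $z$,

$$
Q_N=Nq(\pi_0)+O\big(1+n+N\mathsf W_1(\alpha,\pi_0)\big),\qquad|\log\Omega_N|\le CN .
$$

By (4), (14) and Lemma 17, $-\mathcal L_t^{M,N}(\theta)/(Mt)\to\mathcal L(\theta)-c_0$ in $\mathrm L^1$.

Now let $\rho<1$, and put $\Phi(\nu)=q(\nu^\rho)/(1-\rho)-q(\nu)$. By (13),

$$
Q_N-Q_n=n\Phi(\nu)+O\big(N\mathsf W_1(\alpha,\pi_0)\big)+o(N).
$$

Hence Lemma 17 gives $\mathcal L_t^{M,N}(\theta)=\log Z(n\Phi)+Nt\,o_1(1)$. We claim that

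$$
-\frac1{nt}\log Z(n\Phi)\to\min_{\mathcal P}(\mathcal D+\Phi).\tag{19}
$$

The lower bound follows from Proposition 4(i) and Lemma 16(ii) with $\varphi=0$.

For the upper bound, take $\psi^2=\bar\nu^{\otimes n}$ in Lemma 16(i), with $\bar\nu$ smooth and positive. The entropy term is $O(n)=o(nt)$. By (5) and the law of large numbers,

$$
\frac1n\langle\psi,(H_n+n\Phi)\psi\rangle=\mathbb E_{\bar\nu^{\otimes n}}\Big[\frac12\int\Big|\frac12\nabla\log\bar\nu-B(\cdot,\nu)\Big|^2\mathrm d\nu+\Phi(\nu)\Big]\to(\mathcal D+\Phi)(\bar\nu).
$$

By Lemma 14, the infimum over such $\bar\nu$ equals the minimum over $\mathcal P$. This proves (19).

By (14),

$$
(1-\rho)(\mathcal D+\Phi)(\nu)=\frac{1-\rho}{2}\int|\nabla\sqrt\nu|^2+q(\nu^\rho)=(1-\rho)\mathcal D(\nu\,|\,\nu^\rho)+\rho\big(\mathcal J(\theta,\nu^\rho)-c_0\big).
$$

Thus $-\mathcal L_t^{M,N}(\theta)/(Mt)\to\mathcal L_\rho(\theta)-c_0$ in $\mathrm L^1$, for every $\rho\in(0,1]$. Taking $\nu=\pi_0$ shows that $\mathcal L_\rho(\theta_0)=0$. Subtracting the limits at $\theta$ and $\theta_0$ proves the convergence.

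It remains to identify the endpoints. As $\rho\uparrow1$, we have $\mathcal J(\theta,\nu^\rho)\to\mathcal L(\theta)$ uniformly in $\nu$. The second term in (7) is non-negative, and tends to zero for $\nu=\pi_0$. This gives the first limit.

As $\rho\downarrow0$, we use the bound

$$
\Big|\sqrt{\mathcal D(\nu\,|\,\nu^\rho)}-\sqrt{\mathcal D(\nu)}\Big|\le C\rho,
$$

valid whenever $\mathcal D(\nu)<\infty$. Taking $\nu\in\mathcal S$ in (7) gives $\mathcal L_\rho(\theta)\le\min_{\mathcal S}\mathcal J(\theta,\cdot)+C\rho$. Minimisers in (7) therefore satisfy $\mathcal D(\nu)=O(\rho)$. By (F3), their limit points lie in $\mathcal S$. Continuity of $\mathcal J(\theta,\cdot)$ gives the matching lower bound. ∎
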